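# EVERY EMPIRICAL EQUILIBRIUM CAN OVERFIT: PLUG-IN LOWER BOUNDS FOR AVERAGE-REWARD MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study plug-in learning in general-sum Markov games, where a learner estimates the transitions from a generative model and returns a stationary equilibrium of the estimated game. An adversarially selected equilibrium is known to need $S$ times more samples than single-agent learning, where $S$ is the number of states. It was left open whether a designed selection rule or adaptive sampling removes this factor. We prove that neither does so for the plug-in method. We construct two-player, two-action games with optimal-response span one in which, after $N$ samples per row, *every* $N^{-O(1)}$-approximate empirical equilibrium has true average-reward Nash gap $\widetilde\Omega(\sqrt{S/N})$. Every exact oracle therefore needs $\widetilde\Omega(S^2/\varepsilon^2)$ samples, matching the known upper bound. This bound persists under adaptive sampling. Under balanced sampling it also holds for every support-respecting, finite-precision estimator that does not see the rewards. In contrast, a deliberately inexact oracle needs a number of samples nearly linear in $S$.

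## 1 INTRODUCTION

The plug-in method separates learning from planning: it estimates a model and then solves it. The method is minimax optimal for discounted MDPs (Agarwal et al., 2020) and robust average-reward MDPs (Yang et al., 2026). Its sample complexity is also linear in $S$ for zero-sum Markov games (Zhang et al., 2023).

For general-sum games, Anonymous (2027) proved that

$$\widetilde O\big(SA_\times d_{\max}(H+\sigma H^2)/\varepsilon^2\big)\tag{1}$$

samples suffice for any exact discounted Nash oracle to return an $\varepsilon$-equilibrium under average reward. Here $A_\times$ counts joint actions, $d_{\max}\le S$ is the largest support of a transition row, $H$ bounds the optimal-response span, and $\sigma$ bounds the total-variation (TV) ambiguity radii. That paper also showed that *some* oracle needs the factor $d_{\max}$. Its hard games, however, always contain another empirical equilibrium that generalizes at a state-linear rate. It left designed oracles and adaptive sampling as open problems. The underlying question is this: *does the empirical game always contain an equilibrium that generalizes?*

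We show that it does not. Our contributions are the following.

**Failure of every selection rule.** In our games, all empirical equilibria of inverse-polynomial accuracy are bad until each row has $\widetilde\Omega(d_{\max}/\varepsilon^2)$ samples (Theorem 3.1). At constant span and with two actions per player, (1) is thus tight even for the best oracle. The games have no ambiguity, so the result also applies to ordinary discounted stochastic games.

**Adaptive sampling and other estimators.** The quadratic bound holds when the sampler is adaptive and knows the game (Theorem 3.2). Under balanced sampling, it extends to general reward-agnostic model estimators (Theorem 3.3).

**Equilibria that locate the estimation error.** A transition row enters the equilibrium conditions through only two numbers, its expected continuation values for the two players. At polynomial accuracy these carry $O(\log N)$ bits. We nevertheless force every equilibrium to correlate with a $d_{\max}$-dimensional error vector (Theorem 4.1).

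**Separation between accurate and coarse oracles.** An oracle that solves the empirical game only coarsely can achieve state-linear sample complexity (Theorem 5.1). The quadratic cost therefore comes from solving the estimated game accurately.

## 2 Problem Formulation and Preliminaries

**Games and Nash gaps.** A finite game has state space $\mathcal S$, rewards $r_i(s,\boldsymbol a)\in[0,1]$, and a kernel $P$ with one *row* per state and joint action. For a stationary profile $\pi$, let $V_{i,\gamma}^{\pi}$ be the unnormalized discounted value of player $i$. Let $V_{i,\gamma}^{\star,\theta}$ be its optimal value against stationary opponents $\theta$. Computing both under $P$, set

$$\mathrm{Gap}^{P}_\gamma(\pi)=\max_{i,s}\big[V_{i,\gamma}^{\star,\pi_{-i}}(s)-V_{i,\gamma}^{\pi}(s)\big].$$

The gap $\mathrm{Gap}_{\rm av}(\pi)$ is the largest gain in long-run average reward from a stationary unilateral deviation, over all players and initial states. It is always evaluated in the true game.

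In a robust game, player $i$ evaluates each row by the worst case in a TV ball of radius at most $\sigma$. Our lower bounds use radius zero, which is allowed for every $\sigma$.

**Optimal-response span.** Write $\mathrm{sp}(v)=\max v-\min v$. For each player and stationary opponent profile, take the least span of a bias solving the constant-gain Bellman equation of the response problem. The parameter $H_{\rm R}$ is the supremum of these spans, raised to one if smaller. We use two results of Anonymous (2027, Theorems C.9 and 3.4):

$$H_{\rm R}\le\max\Big\{1,\sup_{i,\theta,\gamma}\mathrm{sp}(V_{i,\gamma}^{\star,\theta})\Big\},\qquad \mathrm{Gap}_{\rm av}(\pi)\le(1-\gamma)\big[H_{\rm R}+\mathrm{Gap}^P_\gamma(\pi)\big].\tag{2}$$

**Sampling.** A generative model returns independent draws from any requested row. The empirical kernel $\widehat P$ records the observed frequencies. Balanced sampling draws $N$ samples from every row. A number or vector is *$Q$-rational* if its entries have a common denominator at most $Q$. The letter $C$ denotes a sufficiently large universal constant.

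## 3 Lower Bounds for Every Equilibrium Oracle

Every game in this section has two players, two actions per player, and $H_{\rm R}=1$. Each conclusion holds simultaneously for all $\gamma\in[1/2,1)$ and all stationary profiles $\pi$. The games can be padded to any larger number of states.

**Theorem 3.1** (Balanced sampling). *Let $N\ge d\ge2$ and $L=\log_2(2N)$. There is a game with $d_{\max}=d$ and $S\le dL^C$ in which, with probability at least $1-1/N$,*

$$\mathrm{Gap}_\gamma^{\widehat P}(\pi)\le N^{-C}\quad\Longrightarrow\quad\min\big\{\mathrm{Gap}_{\rm av}(\pi),\ (1-\gamma)\mathrm{Gap}_\gamma^P(\pi)\big\}\ge L^{-C}\sqrt{d/N}.$$

For prescribed $S$ and $d_{\max}$, apply the theorem with $d=\min\{d_{\max},N,\lfloor S/L^C\rfloor\}$. Suppose $S$ and $1/\varepsilon$ exceed a fixed power of $\log(S/\varepsilon)$. Then every exact oracle needs $\widetilde\Omega(Sd_{\max}/\varepsilon^2)$ balanced samples, even if it is randomized and knows $P$. This matches (1) at $H=1$ and $A_\times=4$.

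**Theorem 3.2** (Adaptive sampling). *Let $m\ge2$, $n\ge m^2$ and $L=\log_2(2n)$. There is a game with $S\le mL^C$ for which the following holds. Let an adaptive sampler, which may know the game, draw at least one sample per row and at most $n$ samples in total. With probability at least $1-1/n$,*

$$\mathrm{Gap}_\gamma^{\widehat P}(\pi)\le 2^{-CL^2}\quad\Longrightarrow\quad\mathrm{Gap}_{\rm av}(\pi)\ge L^{-C}m/\sqrt n.$$

In the same regime, the best combination of a sampler and an exact oracle thus needs $\widetilde\Theta(S^2/\varepsilon^2)$ samples.

**Theorem 3.3** (Reward-agnostic estimators). *Let $Q\ge N\ge d\ge2$, with $d$ even, and let $L=\log_2(2Q)$. Consider any estimator that sees $N$ samples per row but no rewards. Suppose it returns a kernel $\widetilde P$ whose rows are $Q$-rational and supported within the true supports. There is a game with $d_{\max}=d$ and $S\le dL^C$ in which, with probability at least $1-1/N$,*

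$$\mathrm{Gap}_\gamma^{\widetilde P}(\pi)\le Q^{-C}\quad\Longrightarrow\quad\min\big\{\mathrm{Gap}_{\rm av}(\pi),\ (1-\gamma)\mathrm{Gap}_\gamma^P(\pi)\big\}\ge L^{-C}\sqrt{d/N}.$$

**Scope of the tolerance.** Perturbing rewards by at most $(1-\gamma)\eta/2$ changes discounted gaps by at most $\eta$. Sufficiently small inverse-polynomial reward perturbations therefore do not escape Theorem 3.1. A polynomially small tolerance is also necessary: by Hoeffding's inequality, a true equilibrium has empirical gap $\widetilde O((1-\gamma)^{-2}N^{-1/2})$.

**Correlated equilibria.** The proofs never use independence of the two players' actions. They use only deviations that, at each step, either follow $\pi$ or ignore it. The theorems therefore hold for stationary correlated equilibria as well.

## 4 A Game Whose Equilibria Locate the Estimation Error

All three bounds follow from one deterministic statement. Fix positive integers $m,\ell,R,T$, and put $d=m\ell$ and $D=\lceil\log_2(RT+1)\rceil$. Fix distributions $p_1,\dots,p_T$ on $[d]$ and a number $0<\Delta\le T/m$. Choose $Q\ge\max\{2,d,R,T\}$ such that $\Delta$ and each $p_x$ are $Q$-rational.

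The game will have $RT$ *probe states* $(k,x)$, arranged in groups $k\in[R]$. At $(k,x)$, every joint action has successor law $p_x$ on a set of $d$ states. All other rows are deterministic.

Call $\widetilde P$ *admissible* if it keeps the deterministic rows and its probe rows are $Q$-rational distributions on the same $d$ states. Let $g_{k,x}$ be its row at $(k,x)$ under joint action $(1,1)$.

Split $[d]$ into $m$ blocks of length $\ell$. Let $g_k[j]$ and $p[j]$ collect block $j$ of $g_{k,1},\dots,g_{k,T}$ and of $p_1,\dots,p_T$, respectively. Let $k^*$ be the first maximizer of $\|g_k[1]-p[1]\|_\infty$.

**Theorem 4.1.** *There is such a game with two players, two actions each, $H_{\rm R}=1$, and $S\le(m+R)(T\ell\log_22Q)^C$. Its states and deterministic rows do not depend on $p$. Suppose that $\widetilde P$ is admissible and*

$$\|g_{k^*}[j]-p[j]\|_\infty\ge\Delta\qquad\text{for every }j\in[m].\tag{3}$$

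*If $\gamma\in[1/2,1)$ and $\mathrm{Gap}_\gamma^{\widetilde P}(\pi)\le Q^{-C\ell}$, then*

$$\mathrm{Gap}_{\rm av}(\pi)\ge\frac{m\Delta}{CTD^4},\qquad(1-\gamma)\mathrm{Gap}_\gamma^P(\pi)\ge\frac{2^{-D}m\Delta}{CTD^4}.$$

*Proof architecture.* The argument has four steps.

First, we arrange guesses for the blocks of $g_{k^*}$ in a tree. One measurement of polynomial accuracy cannot verify a long guess. We instead attach signed hashes to the guesses so that wrong guesses cancel exactly. This gives a conserved integer flow that can be evaluated locally from one linear measurement per row. Every leaf with nonzero flow names a direction correlated with $g_{k^*}-p$.

Second, we draw the flow as a direction field on a planar grid. The field comes to rest only at such leaves. Successive levels use the measurements of alternate players, so one player's measurement is valid while the other's changes.

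Third, a comparator circuit of nearly linear size simulates this exponentially large grid at polynomial accuracy.

Finally, we realize the circuit with deterministic transitions, so sampling cannot damage it. Its output sets player 1's continuation values. Player 1 then prefers a probe to a safe alternative that is in fact better. Appendices B–E give the four steps. □

## 5 Learning with a Coarse Oracle

The following companion result applies known tools from adaptive data analysis. It covers robust games with any number of players.

**Theorem 5.1.** *Let $H\ge H_{\rm R}$, $0<\varepsilon\le1$ and $\gamma=1-\varepsilon/(2H)$. There is a randomized rule that uses $N=\widetilde O(H^3/\varepsilon^6)$ samples per row and, with probability at least $1-\delta$, returns $\pi$ satisfying*

$$\mathrm{Gap}_\gamma^{\widehat P}(\pi)\le H/4,\qquad\mathrm{Gap}_{\rm av}(\pi)\le\varepsilon.$$

Take $H=1$, $A_\times=4$ and $\varepsilon=(\log S)^{-C}$. A coarse oracle then needs $\widetilde O(S)$ samples, whereas every exact oracle needs $\widetilde\Omega(S^2)$.

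## 6 Conclusion

We showed that an empirical Markov game can have no accurate equilibrium that generalizes. Neither equilibrium selection nor adaptive sampling removes the quadratic state dependence of exact plug-in learning.

Our lower bounds have span one and lose logarithmic factors. They do not determine the joint dependence on $H$ and $\sigma$. Theorem 3.2 requires a quasi-polynomially small tolerance, and we have not optimized the dependence on $H$ and $\varepsilon$ in Theorem 5.1.

## APPENDIX ORGANIZATION

| Appendix | Purpose | Main-paper section |
|---|---|---|
| A | Related work | 1 |
| B–E | Flow, direction field, circuit, and game | 4 |
| F | Statistical lower bounds | 3 |
| G | Upper bound for a coarse oracle | 5 |

## A RELATED WORK

### A.1 Plug-in learning

The closest result is Theorem 6.2 of Anonymous (2027). There the oracle inspects the sampling errors and chooses coordination equilibria aligned with them. We keep its idea of a recurrent decision misled by aligned continuation values. In our games, the equilibrium conditions themselves enforce the alignment. That paper also gives a good oracle for unichain team games, so the distinct rewards in our construction matter.

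Subramanian et al. (2021) analyze general-sum plug-in learning through perturbation bounds. Theorem 3.1 excludes a per-row bound polylogarithmic in $S$ for equilibria computed from the same samples.

Stochastic convex optimization has a parallel distinction between some and all empirical minimizers failing (Shalev-Shwartz et al., 2009; Feldman, 2016; Burla & Livni, 2026). Those constructions design a nonlinear loss for each sample. Here the samples enter only through linear expectations.

### A.2 Fixed-point constructions

Several of our devices are standard:

- Drawing paths as direction fields goes back to Hirsch et al. (1989).
- Arithmetic gadgets and redundant bit extraction come from Daskalakis et al. (2009).
- Folding a long coordinate into many short ones is the snake embedding of Chen et al. (2009). Our version uses Gray codes to contain unreliable bits, as in Friedrichs et al. (2018).
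- Daskalakis et al. (2022) and Jin et al. (2022) embed circuits in stochastic games.
- Our coins are jointly controlled lotteries (Aumann & Maschler, 1995).

The signed flow was suggested by the link between PPAD and integer Nullstellensatz proofs (Göös et al., 2022). The new ingredients are this flow and its evaluation through only two measurements per row.

## B A SIGNED FLOW OF GUESSES

Throughout Appendices B–E, fix an admissible $\widetilde P$ satisfying (3). Put

$$E=T\ell,\qquad\alpha=\frac{m\Delta}{8T}\in\Big[\frac1{8Q^2},\frac18\Big].$$

Call a circuit *small* if its size is at most $(m+R)(E\log_22Q)^{O(1)}$. Our circuits receive the binary description of $p$ as an input. Their wiring depends on neither $p$ nor $\widetilde P$.

### B.1 An integer identity

Let $\mathcal F$ be the set of fractions in $[0,1]$ with denominator at most $Q$. Choose primes $Q^2<q_1<q_2\le4Q^2$ by Bertrand's postulate, and put $Z=q_1q_2$.

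Integer combinations of elements of $\mathcal F$ have residues modulo both primes. The difference of two distinct elements has numerator at most $Q^2$ in absolute value, so both of its residues are nonzero. Define

$$\Psi(a)=\prod_{r=1}^2\big(\mathbf 1\{a\equiv0 \bmod q_r\}-\mathbf 1\{a\equiv1\bmod q_r\}\big)\in\{-1,0,1\}.$$

Choose integers $0\le n_1\le q_2^E$ and $0\le n_2\le q_1^E$ with $n_1q_1^E-n_2q_2^E=1$. Form a list $\mathcal L$ of signed vectors $(\tau,\kappa)$ by concatenating:

- $n_1$ copies of the pairs $(q_2t,+1)$, for $t\in\{0,\dots,q_1-1\}^E$;
- $n_2$ copies of the pairs $(q_1t,-1)$, for $t\in\{0,\dots,q_2-1\}^E$.

Each copy is ordered lexicographically.

**Lemma B.1.** *If $z$ is a difference of two vectors in $\mathcal F^E$, then*

$$\sum_{(\tau,\kappa)\in\mathcal L}\kappa\,\Psi(a+\tau\cdot z)=\Psi(a)\mathbf 1\{z=0\}.$$

*Proof.* For $z=0$, the signs sum to one. Suppose $z\ne0$. Over a positive copy, $a+\tau\cdot z$ is constant modulo $q_2$ and equidistributed modulo $q_1$. That copy sums to zero. Negative copies are symmetric. □

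### B.2 The tree and its flow

Take a complete ordered $B$-ary tree of depth $m+1$. Here $B$ is a sufficiently large power of two with $\log B=O(E\log Q)$.

Only the first $R$ children of the root are *valid*, and each names a group $k$. For $1\le j\le m$, read the index of a child of a depth-$j$ node as two bit fields. The leading field lists the numerators and denominators of a *guess* $c_j$. The other field gives a position in $\mathcal L$, and hence a pair $(\tau_j,\kappa_j)$. The child is valid if:

- $c_j\in\mathcal F^E$ is written in lowest terms;
- the position exists in $\mathcal L$;
- $\|c_j-p[j]\|_\infty\ge\Delta$.

A node is *live* if every step leading to it is valid. For a live non-root node $\nu$, put $u_j=\mathrm{sign}(c_j-p[j])$ coordinatewise. Summing over the guesses on its path, set

$$\mathrm{hash}(\nu)=\sum_j\tau_j\cdot(g_k[j]-c_j),\qquad\mathrm{chk}(\nu)=\sum_ju_j\cdot(g_k[j]-c_j),$$

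$$\phi(\nu)=\mathbf 1\{k=k^*\}\,\mathbf 1\{\mathrm{chk}(\nu)=0\}\,\Psi(\mathrm{hash}(\nu))\prod_j\kappa_j.$$

The root has flow $\phi=1$, and nodes that are not live have flow zero. Let $\tau^x,u^x\in\mathbb Z^d$ collect the entries of the $\tau_j$ and $u_j$ that belong to row $x$, with zeros in blocks not yet guessed.

**Lemma B.2.** *The flow of each inner node equals the sum of its children's flows. Each leaf with nonzero flow satisfies*

$$\sum_{x}u^x\cdot(g_{k^*,x}-p_x)\ge m\Delta.\tag{4}$$

*Proof.* Conservation at the root follows from $\Psi(0)=1$. It is trivial at nodes that are not live or have $k\ne k^*$.

At any other node of depth $j$, group the children by their guess. By Lemma B.1, each guess other than $g_{k^*}[j]$ contributes zero. The guess $g_{k^*}[j]$ is valid by (3). It leaves $\mathrm{chk}$ unchanged and contributes $\phi(\nu)$.

At a leaf with nonzero flow, the left side of (4) equals $\mathrm{chk}(\nu)+\sum_j\|c_j-p[j]\|_1\ge m\Delta$. □

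### B.3 Local evaluation

To a live node of depth $j\le m$ and a row index $x$, associate $2\ell+2$ vectors $w_{x,0},\dots,w_{x,2\ell+1}$. They are $\tau^x$, $u^x$, the unit vectors of block 1, and the unit vectors of block $\max\{j,1\}$.

Put $U=8Q^2Z$ and $\Lambda=4ZU^{2\ell+1}$. Let $M$ be the least power of two that is at least $8Q^2\Lambda$. Define

$$y_x(\nu)=\tfrac12\mathbf 1+\frac1{4Z}\sum_{r=0}^{2\ell+1}U^{-r}w_{x,r}.$$

Its entries are multiples of $1/\Lambda$ in $(0,1)$. The *answers* at $\nu$ are the integers $\lfloor M\,g_{k,x}\cdot y_x(\nu)\rfloor$, over all $k$ and $x$.

At a live leaf, instead let $y_x(\nu)$ be

$$\tfrac12\mathbf 1+\tfrac14\big(u^x-(p_x\cdot u^x)\mathbf 1\big)\in[0,1]^d,\tag{5}$$

rounded down to multiples of $1/\Lambda$. At nodes that are not live, put $y_x(\nu)=0$. A small Boolean circuit computes $y(\nu)$ from $\nu$.

**Lemma B.3.** *There is a small Boolean circuit that takes an inner node, its answers, and one of its children. It returns the flows of both nodes and the total flow of the preceding children.*

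*Proof.* Each answer gives $\sum_rU^{-r}g_{k,x}\cdot w_{x,r}$ to within $U^{-2\ell-1}/(8Q^2)$. We recover the inner products in order of $r$.

Subtract the earlier terms and multiply by $U^r$. The result differs from $g_{k,x}\cdot w_{x,r}$ by at most $Z/(U-1)+1/(8Q^2)<1/(2Q^2)$. This inner product has denominator at most $Q$, and distinct such fractions are at least $Q^{-2}$ apart. Continued fractions therefore recover it exactly.

These numbers determine $k^*$, the next block of $g_k$, the residues of the hash, and $\mathrm{chk}$. The only long integers arise in $\sum_ju_j\cdot c_j$. A balanced tree of fraction additions with fast multiplication computes this sum in nearly linear size.

It remains to sum over the preceding children. A completed guess contributes $\phi(\nu)$ if it is correct and zero otherwise. Within the current guess, a completed copy in $\mathcal L$ has either constant terms or sum zero. The unfinished copy is a union of at most $E$ boxes, each with a fixed prefix, one coordinate in an interval, and a free suffix. On a box we must count solutions of two linear congruences modulo a prime, which takes one modular inversion. □

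## C FROM THE FLOW TO A DIRECTION FIELD

Consider integer points $(X,Y)$ with $0\le X<16B^{m+1}$. In the order of the tree, give each depth-$j$ node $\nu$ an interval $I_\nu$ of $16B^{m+1-j}$ consecutive values of $X$. Write $X_\nu$ for its first value and $\nu_j(X)$ for the depth-$j$ node containing $X$. Define

$$h_\nu(X)=\phi(\nu)\min\{8,(X-X_\nu)_+\},\qquad h_\nu^+=\sum_{\nu'\text{ child of }\nu}h_{\nu'}.$$

Both functions are 1-Lipschitz and bounded by $8B$ in absolute value. Both vanish at the left end of $I_\nu$. By Lemma B.2, both equal $8\phi(\nu)$ at its right end. On the interval of a child $\nu'$, we have $h_\nu^+\equiv h_{\nu'}\pmod 8$.

Put $J=64B$. Let the number of grid rows be the least power of two that is at least $(m+1)J$. For $0\le j\le m$, *strip $j$* begins at $Y=jJ$, and the last strip extends to the top. In strip $j$, with $\nu=\nu_j(X)$ and $t=Y-jJ$, set

$$h(X,Y)=\min\big\{6+Y,\ \mathrm{median}\big(h_\nu(X)-t,\ h_\nu^+(X),\ h_\nu(X)+t\big)\big\}.$$

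The cap $6+Y$ matters only in strip 0. In the last row of each strip, $h=h_\nu^+$. The properties above show that the residues of $h$ modulo 8 at horizontally or vertically adjacent points differ cyclically by at most one.

A point is directed *right* if its residue is in $\{0,1,2,3\}$, and *left* otherwise. It is directed *up* if its residue is in $\{2,3,4,5\}$, and *down* otherwise.

A nonempty subset $\Sigma$ of the corners of a unit square is *at rest* if, in each coordinate, one of the following holds:

- both directions occur in $\Sigma$;
- $\Sigma$ is *pinned*, meaning that all its points have the same direction and lie on the grid boundary in that direction.

**Lemma C.1.** *A set at rest lies in the top row, within the interval of a single leaf with nonzero flow.*

*Proof.* The residues on a unit square lie among three cyclically consecutive values. The horizontal direction changes only at $3|4$ and $7|0$, and the vertical direction only at $1|2$ and $5|6$. Hence at least one coordinate is pinned.

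The left boundary has residue 0, so $\Sigma$ is not pinned there. On the right boundary, the residue is 6 at $Y=0$, 7 at $Y=1$, and 0 elsewhere. A set pinned there would have $Y\ge2$ and be directed down throughout, so it would not be at rest.

Thus both horizontal directions occur, and $\Sigma$ consists of two adjacent points in the bottom or top row. In the bottom row $h=\min\{6,X\}$. Its only horizontal change is at $3|4$, where the points are directed up and so are not pinned.

Therefore $\Sigma$ is in the top row and is directed up, which forces residues 3 and 4. In that row $h\equiv h_{\nu_{m+1}(X)}\pmod8$. These residues occur only in the interior of the interval of a leaf with nonzero flow. □

**Alternating measurements.** Let $i_0,\dots,i_{m+1}$ alternate between the players, with $i_{m+1}=1$. At $(X,Y)$, player $i_j$ *posts* $y(\nu_j(X))$ when

$$(j-\tfrac12)J\le Y<(j+\tfrac32)J.$$

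The upper restriction is dropped for $j\ge m$, and unspecified posts are zero. In particular, player 1 posts the leaf vector in the top row.

A point in strip $j$ *consults* player $i_j$, with one exception. If $j\ge1$ and $X$ is an endpoint of its depth-$j$ interval, the point consults nobody, since its residue is 0.

The consulted player's post is constant on the $3\times3$ neighborhood of the point. By Lemma B.3, a small circuit computes the directions from the point and the answers to that post.

## D FROM THE FIELD TO A COMPARATOR CIRCUIT

A *comparator circuit* has wires with values in $[0,1]$, each colored 1 or 2. Cycles are allowed. A wire is a constant, a probe wire, or the output of a gate

$$v=[\,v_1+v_2>v_3+v_4\,].$$

The four inputs share a color, and the output has the other color. Omitted inputs are zero. For each color $i$, we designate $Td$ distinct gate outputs as vectors $y^i_1,\dots,y^i_T\in[0,1]^d$. The probe wires of color $i$ have values $g_{k,x}\cdot y_x^i$.

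In a *$\delta$-solution*, a gate outputs at least $1-\delta$ when $v_1+v_2-v_3-v_4>\delta$. It outputs at most $\delta$ when this difference is below $-\delta$.

**Proposition D.1.** *There are a small comparator circuit and $\delta=Q^{-O(\ell)}\le\alpha$ such that every $\delta$-solution satisfies*

$$\max_xp_x\cdot y_x^1\le\tfrac12+\tfrac14\alpha,\qquad\max_{k,x}g_{k,x}\cdot y_x^1\ge\tfrac12+\tfrac74\alpha.\tag{6}$$

*Proof.* Take $\delta=c/(Q\Lambda M\log M)$ for a sufficiently small constant $c>0$.

**Step 1: logic.** Call a wire *clean* if it is within $\delta$ of 0 or 1. The gates $[a+b>\frac34+\frac34]$, $[a+b>\frac12]$ and $[\frac12>a]$ compute AND, OR and NOT on clean inputs. The gate $[a>\frac12]$ copies a clean bit to the other color.

One clean 0 determines an AND, and one clean 1 determines an OR, whatever the other input is. Implement the majority of five wires as the OR of the ANDs of all triples. It is then clean whenever three inputs are clean and agree.

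**Step 2: arithmetic.** Let $\mathrm{clip}$ denote projection onto $[0,1]$. The two gates

$$a=[v_1+v_2>v_3+v],\qquad v=[a>\tfrac12]$$

force $|v-\mathrm{clip}(v_1+v_2-v_3)|\le\delta$. Indeed, a smaller $v$ would force $a\ge1-\delta$ and then $v\ge1-\delta$, a contradiction. The case of a larger $v$ is symmetric.

This gadget preserves color. It also multiplies a clean bit by a constant $\theta\in[0,1]$, through $\mathrm{clip}(\text{bit}+\theta-1)$. Clean binary digits of an integer $z\le\Lambda$ can therefore be converted to $z/\Lambda$ with error $O(\delta\log M)$.

Conversely, suppose a wire is within $O(\delta\log M)$ of a fraction $v^*\in[0,1)$ with denominator at most $Q\Lambda$. Add $1/(2Q\Lambda M)$. This leaves $\lfloor Mv^*\rfloor$ unchanged and puts the fraction at distance at least $1/(2Q\Lambda M)$ from every multiple of $1/M$. Comparing with $2^{-1},2^{-2},\dots$ and subtracting greedily then yields clean digits of $\lfloor Mv^*\rfloor$.

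**Step 3: a long coordinate.** For a grid coordinate with $2^b$ values, use wires $z_1,\dots,z_b$ with $z_{t+1}=\Gamma(z_t)\pm O(\delta)$, where

$$\Gamma(z)=\mathrm{clip}(4z-\tfrac12)-\mathrm{clip}(4z-\tfrac52).$$

Step 2 implements $\Gamma$ with constantly many gates. It equals 1 on $[\frac38,\frac58]$ and 0 outside $(\frac18,\frac78)$. Five *readers* compare all the $z_t$ with thresholds $\frac12+\frac r{32}$, one reader for each $r\in\{-2,\dots,2\}$. Each interprets its bits in reflected Gray code.

If $z_t\in[\frac38,\frac58]$, then $z_{t+1}\ge\frac78$ and all later wires are at most $\frac18$. So at most one wire lies in this middle interval, and at most one reader has an unclean bit. The clean readings either coincide or have the form $(\text{common prefix},*,1,0,\dots,0)$. Two such Gray words encode consecutive integers.

If $z_1\le\delta$, all readers obtain 0. If $z_1\ge1-\delta$, all obtain $2^b-1$.

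**Step 4: closing the loop.** Represent both $X$ and $Y$ as in Step 3. Pair the readers to obtain five readings of a grid point. At least three are clean, and the points they read form a set $\Sigma$ within a unit square. Connect the circuit as follows.

1. From each reading, compute the digits of both players' posts.
2. Take bitwise majorities and convert them to the designated wires $y^1,y^2$.
3. Convert the probe wires to answer bits.
4. For each reading, use AND gates to erase the answers of any player it does not consult. Then compute its two directions.
5. In each coordinate, set $z_1$ to the majority vote for moving right or up, respectively.

Consider a point of $\Sigma$ that consults player $i$. That player's post is the same throughout $\Sigma$. Hence $y^i$ represents it accurately, and its answers are clean and correct. The other answers are erased cleanly. Every clean reading therefore outputs its true directions.

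If the clean readings agree on a direction, Step 3 places them all on the corresponding boundary. Thus $\Sigma$ is at rest. By Lemma C.1, $y^1$ represents (5) at a leaf with nonzero flow, with error at most $1/\Lambda+O(\delta\log M)\le\alpha/4$.

The vector (5) has $p_x$-mean $\frac12$ for every $x$. By (4), its $g_{k^*,x}$-mean is at least $\frac12+2\alpha$ for some $x$. This proves (6). □

## E FROM THE CIRCUIT TO A MARKOV GAME

### E.1 Construction

Set

$$D'=D+10,\qquad\beta=\frac1{2D'},\qquad\beta_0=\frac\beta{12D'},\qquad\zeta=\frac{\beta_0}{2D'}.$$

Let $K$ be the least even integer with $2^{-K}\le\zeta\delta/64$. The rewards below lie in $[-\beta,\beta]$, and unspecified rewards are zero. Adding $\frac12$ puts them in $[0,1]$ without changing gaps or spans. Both players have actions $\{0,1\}$.

**Cells.** A gate with input color $i$ is owned by player $i$. A *gate cell* is a state hosting one gate of each player. It pays $\zeta a_2$ to player 1 and $\zeta a_1$ to player 2. The gates producing $y_x^1(s)$ and $y_x^2(s)$ share a cell $(x,s)$. Every other gate is paired with a dummy gate. A constant $\theta$ has a cell paying $\zeta\theta$ to both players, with two dummy gates.

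**Ports.** Each cell has a *port* that moves to it deterministically. The probe $(k,x)$ is a port that moves to cell $(x,s)$ with probability $p_x(s)$. Every wire thus has a port. At a port, the true transition ignores the actions, and a player choosing 0 receives $-\beta$.

**Coins.** A *coin* has one successor if the actions match and another if they differ. One outcome transfers $\beta$ from player 2 to player 1, and the other transfers $\beta$ in the opposite direction.

**Lotteries.** At a cell, action 1 selects the two left inputs of the player's gate, and action 0 selects the two right inputs. Each joint action leads to its own *lottery* on the four selected ports. In a lottery, two successive coins choose one of four chains of $K$ coins. Each coin in a chain either continues or returns to the hub. Completing the chain leads to its port.

Orient the coins so that the first two continuing steps undo the two initial transfers, in reverse order, and later transfers alternate. The running transfer then stays in $[-2\beta,2\beta]$ within the lottery and is zero on reaching the port.

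**Hub.** The *hub* $o$ pays $\beta_0$ to both players. It is the root of a binary tree of depth $D$ in which player 1 chooses the child. The leaves include the $RT$ probes. All remaining leaves are the *safe port*, which is the port of the constant $\frac12+\alpha$. Padding states, if any, lead directly to $o$.

The game has $O(K)$ states per gate or constant, and $K=O(\ell\log Q)$. This gives the size bound of Theorem 4.1. Apart from the probe rows, $p$ appears only in the rewards of constant cells.

### E.2 The response span

**Lemma E.1.** *Under $P$ or $\widetilde P$, let $V^\star$ be a player's optimal discounted value against any stationary opponent. Put $\rho=(1-\gamma)V^\star(o)$. Then $2\zeta\le\rho\le\beta$ and*

$$-D'\rho\le V^\star(s)-V^\star(o)\le5\beta\qquad\text{for all }s.$$

*Consequently $H_{\rm R}=1$.*

*Proof.* Let $\tau$ be the first positive time at the hub. Consider mixing uniformly at coins and playing 1 at ports. All conditional expected rewards are then nonnegative, and each chain coin returns to the hub with probability $\frac12$. After the hub tree, each such trial takes at most five steps. Hence $\mathbb E\tau\le D'$ and $\mathbb E\gamma^\tau\ge1-(1-\gamma)D'$.

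This strategy shows that $V^\star(o)\ge0$. Following it until $\tau$ gives

$$V^\star(s)\ge\beta_0\mathbf 1\{s=o\}+V^\star(o)-D'\rho.$$

This proves the lower bound and, at $s=o$, gives $\rho\ge\beta_0/D'=2\zeta$. Also $\rho\le\beta$, since no reward exceeds $\beta$.

For $s\ne o$, an optimal response satisfies

$$V^\star(s)-V^\star(o)=\mathbb E\sum_{t<\tau}\gamma^t(r_t-\rho),\tag{7}$$

even if $\tau$ can be infinite. Away from the hub, $r_t-\rho$ is at most the coin transfer received at time $t$. All partial sums of these transfers before $\tau$ are at most $5\beta$. Summation by parts gives the upper bound.

The span is thus at most $(D'+5)\beta\le1$, and (2) gives $H_{\rm R}=1$. □

### E.3 Approximate equilibria solve the circuit

Let $\gamma\ge\frac12$ and $\mathrm{Gap}_\gamma^{\widetilde P}(\pi)\le\eta=Q^{-C\ell}$. Each of $\alpha,\zeta,\delta,2^{-D},2^{-K}$ is at least $Q^{-O(\ell)}$. For large $C$, the tolerance $\eta$ is therefore smaller than every fixed product of these quantities needed below.

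Assign to each gate the probability that its owner plays 1 at its cell. Write $V_i$ for the value of $\pi$ under $\widetilde P$.

**Lemma E.2.** *This assignment is a $\delta$-solution. Starting from $o$, the profile $\pi$ exits the hub tree at the safe port with probability at most $\frac12$.*

*Proof.* Any deviation that later reverts to $\pi$ gains at most $\eta$.

**Step 1: bound the continuation values.** Put $W_i=V_i-V_i(o)\mathbf 1$, and let $\rho_i$ be the quantity in Lemma E.1 for the opponent $\pi_{-i}$. The two rewards always sum to at most $2\beta_0$, so $\rho_1+\rho_2\le2\beta_0+2\eta$. Hence

$$W_i\ge-D'\rho_i-\eta\ge-3D'\beta_0=-\beta/4.$$

Away from the hub, the rewards sum to at most $2\zeta$. On the other hand, $(1-\gamma)(V_1+V_2)(o)\ge4\zeta-2\eta\ge2\zeta$. The identity (7), applied to $\pi$ and the summed rewards, gives $W_1+W_2\le0$. Thus $|W_i|\le\beta/4$.

**Step 2: coins are nearly fair.** At a coin, the players prefer opposite outcomes, with payoff differences in $[3\beta/2,5\beta/2]$. Either player can make the outcomes equally likely by mixing uniformly. So each outcome has probability within $2\eta/(3\beta)$ of $\frac12$. Each player's value is then within $2\eta$ of $\gamma$ times the average of its two successor values.

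Put $\mu=(\gamma/2)^{K+2}$ and $\eta_1=2(K+2)\eta$. At the entry of every lottery,

$$V_i=c_i+\mu\sum_{\text{four ports}}W_i(\text{port})\pm\eta_1,\tag{8}$$

where $c_i$ does not depend on the lottery.

**Step 3: ports report their wires.** At a port, action 1 is better than action 0 by at least $\beta/2$, whatever the opponent does. This holds even though the four estimated rows may differ. Each player therefore chooses 0 with probability at most $2\eta/\beta$. The port's value is then within $6\eta$ of the payoff of joint action $(1,1)$.

By (8), a cell's value is its expected reward plus $\gamma c_i$, up to an error of $\mu\beta+\eta_1$. Hence the port of a wire $v$ of color $i$, including a probe wire, satisfies

$$\big|V_i(\text{port})-\gamma^2c_i-\gamma\zeta v\big|\le\mu\beta+\eta_1+6\eta\le\zeta\delta/32.\tag{9}$$

**Step 4: gates are satisfied.** Fix the opponent's action at a cell. Switching the owner's action from 0 to 1 leaves the owner's reward and the opponent's two selected ports unchanged. By (8) and (9), the gain is

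$$\gamma\mu\zeta\big[\gamma(v_1+v_2-v_3-v_4)\pm\delta/4\big].$$

If the input difference exceeds $\delta$, this gain is at least $\mu\zeta\delta/8$. Action 0 then has probability at most $8\eta/(\mu\zeta\delta)\le\delta$. The opposite case is symmetric. So the assignment is a $\delta$-solution, and (6) holds.

**Step 5: the hub is misled.** By (6) and (9), player 1 values some probe at least $\zeta\alpha/4$ above the safe port. Deviating once to the most valuable leaf gains at least $\gamma^D\,\mathbb P(\text{safe port})\,\zeta\alpha/4$. This is at most $\eta$, which proves the second claim. □

### E.4 Proof of Theorem 4.1

We now evaluate in the true game, at any discount $\gamma'\in[\frac12,1)$. Let $\pi'$ differ from $\pi$ only in that player 1 always chooses the safe port in the hub tree.

Idealize both profiles by making the coins exactly fair and playing $(1,1)$ at ports. This changes each expected reward by at most $2\eta$ and each transition law by at most $\eta/\beta$ in total variation. The ideal values have span at most $2D'\beta_0\le1$, by (7). Idealization therefore changes the normalized values $(1-\gamma')V$ by at most $3\eta/\beta$.

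Under the two ideal profiles, the return time $\tau$ has the same law, with $\mathbb E\tau\le D'$. An excursion reaches its first cell at time $D+1$. Player 1's expected reward there is $\zeta(\frac12+\alpha)$ after the safe port. By (6), it is at most $\zeta(\frac12+\frac\alpha4)$ after any probe.

The expected number of later cells in the excursion is at most $2^{1-K}\le\alpha/8$, and each pays between 0 and $\zeta$. By Lemma E.2, the deviation improves the discounted excursion reward by at least

$$\gamma'^{\,D+1}\zeta\big(\tfrac38\alpha-\tfrac18\alpha\big)=\gamma'^{\,D+1}\zeta\alpha/4.$$

The value at $o$ is the excursion reward divided by $1-\mathbb E\gamma'^{\,\tau}\le(1-\gamma')D'$. Undoing the idealization gives

$$(1-\gamma')\big(V^{\pi'}_{1,\gamma'}-V^{\pi}_{1,\gamma'}\big)(o)\ge\frac{\gamma'^{\,D+1}\zeta\alpha}{4D'}-\frac{6\eta}\beta\ge\frac{\gamma'^{\,D+1}\alpha}{384D'^{\,4}}.$$

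Taking $\gamma'=\gamma$ proves the discounted bound. As $\gamma'\uparrow1$, normalized values of finite chains converge to average rewards, which proves the average-reward bound. □

## F STATISTICAL LOWER BOUNDS

It remains to verify (3). If $G$ is a centered binomial or Poisson variable with variance $s^2\ge\frac12$, then $\mathbb EG^4\le s^2+3s^4\le5s^4$. The Paley–Zygmund inequality gives

$$\mathbb P(|G|\ge s/2)\ge9/80>1/9.\tag{10}$$

### F.1 Proof of Theorem 3.1

Take $R=\ell=1$, $m=d$, uniform $p_x$, and

$$T=\lceil18\ln N\rceil,\qquad\Delta=1/\lceil3\sqrt{dN}\rceil,\qquad Q=20N.$$

The empirical kernel is admissible. Each coordinate count has variance at least $N/(2d)\ge\frac12$. By (10), its frequency errs by at least $\Delta$ with probability at least $1/9$.

The $T$ rows are independent, so (3) fails with probability at most $d(8/9)^T\le1/N$. Since $m\Delta\ge\frac14\sqrt{d/N}$ and $2^D=O(T)$, Theorem 4.1 gives the result. □

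### F.2 Proof of Theorem 3.2

Take $T=1$, $R=m$, uniform $p_1$, and $\ell=\lceil C_0L\rceil$ for a large constant $C_0$. Draw $n$ samples in advance for each row $g_{k,1}$. Let $e_{k,j}(N)$ be the largest frequency error in block $j$ after its first $N$ samples.

We claim that, with probability at least $1-1/n$, all $k$, $j$ and $N\le n$ satisfy

$$e_{k,j}(N)\ge\frac1{2\sqrt{d\max\{N,d\}}},\qquad\text{and}\qquad e_{k,j}(N)\le\frac\ell{\sqrt{dN}}\ \text{ if }N\ge d.\tag{11}$$

For $N\le d/2$, every frequency is zero or at least $2/d$, so the lower bound always holds. For larger $N$, we use Poisson approximation: an event about uniform multinomial counts has probability at most $e\sqrt N$ times its probability under independent Poisson counts with the same means (Mitzenmacher & Upfal, 2005, Corollary 5.9). By (10), the lower bound fails with probability at most $e\sqrt N(8/9)^\ell$.

By Bernstein's inequality, the upper bound fails with probability at most $2\ell e^{-\ell}$. A union bound over the $m^2n\le n^2$ triples proves the claim.

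On this event, consider any allocation of the samples, and put $N_0=\ell\lceil n/m\rceil\ge d$. Some row receives at most $N_0$ samples, so its first block errs by at least $1/(2\sqrt{dN_0})$. The same is then true of the row $k^*$. By the upper bound in (11), that row received at most $4\ell^2N_0$ samples.

The lower bound in (11) now gives (3) with

$$\Delta=1/\lceil4\ell\sqrt{dN_0}\rceil\ge1/(7\ell^2\sqrt n).$$

Apply Theorem 4.1 with $Q=7\ell^2n$. □

### F.3 Proof of Theorem 3.3

Take $R=\ell=1$, $m=d$, $T=\lceil18\ln N\rceil$, $\xi=1/\lceil7\sqrt{N/d}\rceil$ and $\Delta=\xi/d$. Draw independent uniform signs $\omega_{x,j}$, and set

$$p_x(2j-1)=\frac{1+\xi\omega_{x,j}}d,\qquad p_x(2j)=\frac{1-\xi\omega_{x,j}}d.$$

Use the game of Theorem 4.1 with denominator bound $20Q$. The estimator's only information about $p_x$ is the $4N$ samples drawn at its probe.

Flipping one sign changes the law of these samples by KL divergence at most $24N\xi^2/d<\frac12$. By Pinsker's inequality and convexity, any given sign can be guessed with probability at most $\frac34$. The pairs consisting of a row's signs and its samples are independent across $x$. So the Bayes probability of guessing all of $\omega_{1,j},\dots,\omega_{T,j}$ is at most $(3/4)^T$.

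If (3) fails at some coordinate, comparing its $T$ estimates with $1/d$ guesses all these signs correctly. Thus (3) fails with average probability at most $d(3/4)^T\le1/N$. Fix a choice of signs attaining at most this probability, and apply Theorem 4.1 with $m\Delta=\xi$. □

## G UPPER BOUND FOR A COARSE ORACLE

We use private multiplicative weights (Hardt & Rothblum, 2010) with the transfer theorem of Bassily et al. (2016). Together they give the following guarantee. From $\xi^{-3}\,\mathrm{polylog}(Sk/(\xi\delta))$ independent samples of a distribution on $S$ points, a mechanism can answer $k$ adaptively chosen expectation queries $f\in[0,1]^S$. With probability at least $1-\delta$, every answer is within $\xi$ of both the empirical mean and the true mean. The outer loop below follows the boosting scheme of Hébert-Johnson et al. (2018).

*Proof of Theorem 5.1.* Put $\lambda=1-\gamma$ and $\xi=\varepsilon^2/(128H)$. Run one mechanism per row, each with failure probability $\delta/(SA_\times)$. Start with the uniform kernel $\widetilde P$ and repeat:

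1. Compute an exact discounted equilibrium $\pi$ of the game centered at $\widetilde P$, with values $\widetilde V_i$. One exists by Anonymous (2027, Theorem D.3).
2. Query every row with $f=\min\{\lambda\widetilde V_i,t\}$, for every player $i$ and every $t\in\xi\mathbb Z\cap[0,1]$.
3. If an answer differs from $\widetilde P_{s,\boldsymbol a}\cdot f$ by more than $2\xi$, pick one such query. Multiply that row by $e^{\pm4\xi f}$, with the sign pointing toward the answer, and normalize. Otherwise return $\pi$.

When the answers are accurate, Hoeffding's lemma shows that each update lowers $\mathrm{KL}(P_{s,\boldsymbol a}\|\widetilde P_{s,\boldsymbol a})$ by at least $4\xi^2-(4\xi)^2/8=2\xi^2$. There are therefore at most $SA_\times\ln S/(2\xi^2)$ updates, and we stop the loop at this cap. The number of queries is polynomial, so $N=\widetilde O(\xi^{-3})$ suffices.

At termination, the mean of $\min\{\lambda\widetilde V_i,t\}$ under each row of $\widetilde P$ is within $4\xi$ of its means under $P$ and $\widehat P$, for all $t\in[0,1]$. TV duality (Anonymous, 2027, Lemma G.4) states that

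$$\min_{\mathrm{TV}(q,p)\le\sigma}q\cdot v=\max_{\min v\le t\le\max v}\big\{p\cdot\min\{v,t\}-\sigma(t-\min v)\big\}.$$

Hence, under either kernel, $\widetilde V_i$ has residual at most $4\xi/\lambda$ for both the policy-evaluation and the optimal-response operators. Both operators are $\gamma$-contractions. The two discounted gaps are thus at most $8\xi/\lambda^2=H/4$, and (2) gives $\mathrm{Gap}_{\rm av}(\pi)\le\varepsilon$. □
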